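# Explicit optimal non-adaptive queries for finding graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi and Kim proved that a graph with $n$ vertices and at most $m$ edges is determined by $\mathcal O\big(\frac{m\log(n^2/m)}{\log(m+1)}\big)$ non-adaptive cross-additive queries, and gave a similar bound for weighted graphs. Their queries come from the probabilistic method, and the graph is recovered by exhaustive search. They asked for an explicit construction and for an efficient algorithm.

We give both when $m$ is polynomially larger than $n$. For every fixed $\varepsilon>0$, we construct in deterministic polynomial time $\mathcal O(m+n^{1+\varepsilon})$ non-adaptive queries that determine every graph with at most $m$ edges and arbitrary real weights. Rational weights are recovered in deterministic polynomial time. The bound is optimal for weighted graphs whenever $m\geqslant n^{1+\varepsilon}$, and for unweighted graphs whenever $n^{1+\varepsilon}\leqslant m\leqslant n^{2-\varepsilon}$. More generally, $\mathcal O(m+\Delta n^{\varepsilon})$ queries suffice if the degrees are at most $\Delta$, which gives optimal bounds for much sparser graphs. The proof is algebraic and rests on a gap in the heights of polynomials over a rational function field.

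*Keywords:* combinatorial search, graph finding, explicit construction, coin weighing, Fourier coefficient, height

## 1. Introduction

### 1.1. Graph finding problem

Let $G$ be an unknown weighted graph on $[n]=\{1,\dots,n\}$. A *cross-additive query* names two disjoint sets $A,B$ of vertices and receives the total weight $\mu_{A,B}(G)$ of the edges between them. An *additive query* names one set and receives the total weight inside it. Three additive queries simulate a cross-additive one, so our upper bounds hold for both types. An algorithm is *non-adaptive* if it fixes all its queries before it sees any answer.

Grebinski and Kucherov [12] showed that $\mathcal O(\Delta n)$ non-adaptive additive queries determine an unweighted graph of maximum degree $\Delta$. Grebinski [11] conjectured that $\mathcal O(m)$ queries suffice for all graphs with $m=\Omega(n)$ edges. Choi and Kim [9] proved this with the optimal non-adaptive bound $\mathcal O\big(\frac{m\log(n^2/m)}{\log(m+1)}\big)$. They also obtained $\mathcal O\big(\frac{m\log n}{\log m}\big)$ for weighted graphs, under conditions on $m$ and on the weights. Bshouty and Mazzawi [4,5] removed these conditions for additive queries. The results in [4,5,9] are existence theorems, and give no efficient way to construct the queries or to decode the answers.

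Polynomial time has been achieved by adaptive algorithms. Mazzawi [14] gave an optimal deterministic one for unweighted graphs. Bshouty and Mazzawi [7] gave a deterministic one for positive weights with $\mathcal O\big(\frac{m\log n}{\log m}+m\log\log m\big)$ queries. Kim [13] and Choi [8] gave optimal randomized ones for weights of both signs. The standard explicit non-adaptive method, which measures Reed–Solomon syndromes bit by bit, loses at least a logarithmic factor when $m$ is a power of $n$. To our knowledge, the problem of constructing optimal non-adaptive queries explicitly, raised in [9, Section 7], has remained open for $m=n^{\theta}$ with any fixed $0<\theta<2$.

We call a non-adaptive algorithm *explicit* if it has the following three properties.

(i) Its queries are listed by a deterministic procedure in time polynomial in $n$.

(ii) No two permitted inputs, with real weights, have the same answers.

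(iii) An input with rational weights is computed from the answers deterministically, in time polynomial in $n$ and the bit length of the answers.

Throughout, $\varepsilon>0$ is fixed. The implied constants and the degrees of the running times may depend on it. Our first problem puts no restriction on the shape of the graph or on its weights.

**Problem 1** *(Arbitrary graphs).*

INPUT: a graph on $[n]$ known to have at most $m$ edges, with non-zero real weights

OUTPUT: the edges and their weights

**Theorem 1.1.** *For every fixed $\varepsilon>0$, Problem 1 has an explicit non-adaptive algorithm with $\mathcal O(m+n^{1+\varepsilon})$ cross-additive queries.*

The term $n^{1+\varepsilon}$ comes from the largest possible degree, and it decreases when a degree bound is known.

**Problem 2** *(Graphs with a degree bound).*

INPUT: a graph as in Problem 1, known to have maximum degree at most $\Delta$

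OUTPUT: the edges and their weights

**Theorem 1.2.** *For every fixed $\varepsilon>0$, Problem 2 has an explicit non-adaptive algorithm with $\mathcal O(m+\Delta n^{\varepsilon})$ cross-additive queries.*

For $m\geqslant n^{1+\varepsilon}$, Theorem 1.1 uses $\mathcal O(m)$ queries. This is the order of the weighted bound of [4,5,9]. If also $m\leqslant n^{2-\varepsilon}$, it is the order of the unweighted bound of [9]. Theorem 1.2, applied with $\varepsilon^2$, gives $\mathcal O(m)$ queries for all $m\geqslant n^{\varepsilon}$ as long as no vertex has degree above $m^{1-\varepsilon}$. These bounds are optimal up to a constant factor even among adaptive algorithms (see Section 4).

We do not reach the optimal bound in every range. The remaining cases are $m=n^{o(1)}$, graphs with a vertex of degree $m^{1-o(1)}$ (which forces $m\leqslant n^{1+o(1)}$), and unweighted graphs with $m=n^{2-o(1)}$.

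### 1.2. Related problems

Both theorems follow from a result on matrices. A *rectangle query* to a matrix $x=(x_{ij})$ names sets $A,B\subseteq[n]$, not necessarily disjoint, and receives $\sum_{i\in A,\,j\in B}x_{ij}$.

**Problem 3** *(Sparse matrices).*

INPUT: a real $n\times n$ matrix known to have at most $m$ non-zero entries, at most $\Delta$ of them in any row or column

OUTPUT: the matrix

**Theorem 1.3.** *For every fixed $\varepsilon>0$, Problem 3 has an explicit non-adaptive algorithm with $\mathcal O(m+\Delta n^{\varepsilon})$ rectangle queries.*

Coin weighing is the case of diagonal matrices, where a rectangle query weighs the coins in $A\cap B$. Thus at most $m$ counterfeits of arbitrary weights among $n$ coins are found explicitly with $\mathcal O(m+n^\varepsilon)$ weighings.

A function $f:\{0,1\}^n\to\mathbb R$ is *2-bounded* if it is a sum of functions of at most two variables. Choi and Kim [9] applied their results to find the Fourier coefficients of such a function in four rounds of evaluations. Their reduction gives the following consequence of our theorems.

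**Corollary 1.4.** *For every fixed $\varepsilon>0$, there is an explicit non-adaptive algorithm that finds a 2-bounded function with at most $m$ non-zero Fourier coefficients from $\mathcal O(m+n^{1+\varepsilon})$ evaluations. If each variable occurs in at most $\Delta$ of these coefficients, $\mathcal O(m+\Delta n^\varepsilon)$ evaluations suffice.*

**Table 1.** Bounds attained by explicit non-adaptive algorithms.

| Input | Queries | Optimal for |
|---|---|---|
| Weighted graphs | $\mathcal O(m+n^{1+\varepsilon})$ | $m\geqslant n^{1+\varepsilon}$ |
| Unweighted graphs | $\mathcal O(m+n^{1+\varepsilon})$ | $n^{1+\varepsilon}\leqslant m\leqslant n^{2-\varepsilon}$ |
| Weighted graphs of degree at most $\Delta$ | $\mathcal O(m+\Delta n^{\varepsilon})$ | $\Delta n^\varepsilon\leqslant m\leqslant\Delta n/2$ |
| 2-bounded functions | $\mathcal O(m+n^{1+\varepsilon})$ | $m\geqslant n^{1+\varepsilon}$ |

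### 1.3. Organization

As in [6], we study the answers modulo a prime $p$, here a small power of $n$. Section 2 proves two lemmas on finite fields. The first implies that, for $L=p^4$, the $L^2$ moments
$$\sum_{i,j}x_{ij}\,(c_ia_i^{s})(c'_jb_j^{u}),\qquad 0\leqslant s,u<L,$$
over a bounded extension of $\mathbb F_p$ can be computed from $\mathcal O(L^2)$ rectangle queries. The main task is then to choose about $m/L^2$ such blocks of moments that together determine $x$. This is done in Section 3, which proves Theorem 1.3. We show that a linear dependence can only be supported on a curve of very low degree, and the second lemma of Section 2 excludes such curves. Theorems 1.1 and 1.2 are proved in Section 4, and Corollary 1.4 in Section 5. Section 6 discusses what remains open.

## 2. Two lemmas on finite fields

The first lemma writes any geometric progression as a fixed linear image of a binary vector of comparable length. Its first step, interpolation along a curve over the prime field, is taken from the polynomial evaluation data structure of Bhargava, Ghosh, Kumar and Mohapatra [2]. Its second step uses the familiar line checks of Reed–Muller codes.

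**Lemma 2.1.** *Let $\mathbb F=\mathbb F_{p^R}$, where $p\geqslant4R$ is prime, and let $\ell\geqslant1$. There are an integer $\ell'\leqslant R(8R)^4\ell+Rp^4$, a matrix $D\in\mathbb F^{\ell\times\ell'}$ and a map $\varphi:\mathbb F^2\to\{0,1\}^{\ell'}$ such that*
$$D\,\varphi(c,y)=(c,cy,\dots,cy^{\ell-1})^{\mathsf T}\qquad\text{for all }c,y\in\mathbb F.$$
*For fixed $R$, both $D$ and $\varphi$ are computable in deterministic time polynomial in $p$ and $\ell$.*

**Proof.** Let $d=\lfloor p/(4R)\rfloor\geqslant p/(8R)$. It suffices to treat $\ell=d^4$ with $\ell'=Rp^4$, since a progression of length $\ell$ can be cut into $\lceil\ell/d^4\rceil$ progressions of length at most $d^4$.

For $s=s_0+s_1d+s_2d^2+s_3d^3$ with digits $0\leqslant s_i<d$, let $f_s=X_0^{s_0}X_1^{s_1}X_2^{s_2}X_3^{s_3}$. Fix $\theta$ with $\mathbb F=\mathbb F_p(\theta)$. Given $y$, choose a quadruple $\gamma$ of polynomials over $\mathbb F_p$, of degree less than $R$, with $\gamma(\theta)=(y,y^d,y^{d^2},y^{d^3})$. Then $f_s(\gamma(\theta))=y^s$, and $f_s\circ\gamma$ has degree less than $p$. Lagrange interpolation gives coefficients $\kappa_\tau\in\mathbb F$, independent of $s$, with
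$$y^s=\sum_{\tau\in\mathbb F_p}\kappa_\tau f_s(\gamma(\tau)).$$
Write $-c\kappa_\tau=\sum_{h=0}^{R-1}\nu_{h,\tau}\theta^h$ with integers $0\leqslant\nu_{h,\tau}<p$.

A *punctured line* at $Z\in\mathbb F_p^4$ is a line through $Z$ with $Z$ removed. Since $\deg f_s<p-1$, the sum of $f_s$ over any line is zero. Its sum over a punctured line at $Z$ is therefore $-f_s(Z)$.

Fix $h$. We choose $\nu_{h,\tau}$ punctured lines at $\gamma(\tau)$ for every $\tau$, all pairwise disjoint. This can be done greedily: fewer than $p^2$ lines are needed, so fewer than $p^3$ points are ever used, while every point has more than $p^3$ pairwise disjoint punctured lines. Let $U_h$ be the union of the chosen lines. Then
$$cy^s=\sum_{h=0}^{R-1}\sum_{Z\in U_h}\theta^hf_s(Z).$$
Let $\varphi(c,y)$ be the concatenation of the indicator vectors of $U_0,\dots,U_{R-1}$, and let $D$ have the entry $\theta^hf_s(Z)$ in row $s$ and column $(h,Z)$. □

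The second lemma says that a curve has few points whose coordinates lie in two different subfields. It uses the standard device of intersecting a curve with a Frobenius twist of itself. We need Bézout's theorem on $\mathbb P^1\times\mathbb P^1$: two polynomials of bidegrees $(d_1,d_2)$ and $(d_1',d_2')$ with no common factor have at most $d_1d_2'+d_2d_1'$ common zeros. Let $\overline{\mathbb F}$ be the algebraic closure of $\mathbb F_p$.

**Lemma 2.2.** *Let $C\in\overline{\mathbb F}[z,y]$ be irreducible of bidegree $(d_1,d_2)$ with $d_1,d_2\geqslant1$. For every $r\geqslant1$, $C$ has at most $(p+1)d_1d_2$ zeros in $\mathbb F_{p^r}\times\mathbb F_{p^{r+1}}$.*

**Proof.** Raise the coefficients of $C$ to the power $p^{r+1}$, and call the resulting irreducible polynomial $C^*$. If $(a,b)\in\mathbb F_{p^r}\times\mathbb F_{p^{r+1}}$ is a zero of $C$, then
$$0=C(a,b)^{p^{r+1}}=C^*(a^p,b).$$
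The polynomial $C^*(z^p,y)$ has bidegree $(pd_1,d_2)$. If $C$ divided it, the quotient would be a non-constant polynomial in $z$ alone. For a root $c$ of the quotient, $C^*(c^p,y)$ would vanish identically, so $z-c^p$ would divide $C^*$. This is impossible because $C^*$ is irreducible and $d_2\geqslant1$. Hence $C(z,y)$ and $C^*(z^p,y)$ have no common factor, and Bézout's theorem gives the bound. □

## 3. Finding sparse matrices

This section proves Theorem 1.3. We first describe the construction and state the main lemma. We then derive the theorem from the lemma, and finally prove the lemma.

We may assume that $\varepsilon\leqslant1$, $1\leqslant m\leqslant n^2$ and $1\leqslant\Delta\leqslant n$. We may also assume that $n$ is large in terms of $\varepsilon$, since otherwise we query every entry. Define the constants
$$k=\lceil16/\varepsilon\rceil,\qquad r=\lceil(k+8)/\varepsilon\rceil+1,\qquad R=r(r+1).$$
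Let $M=100(m+\Delta n^\varepsilon)$, choose a prime $p$ between $M^{1/(k+8)}$ and $2M^{1/(k+8)}$, and put
$$K=p^k,\qquad L=p^4,\qquad T=KL,\qquad N=kL.$$
Since $n^\varepsilon\leqslant M\leqslant200n^2$, for large $n$ we have $p\geqslant4R$, $L\leqslant n^\varepsilon$ and $p^r\geqslant pn\geqslant n+N$. Moreover,
$$100m\leqslant M\leqslant TL\leqslant2^{k+8}M,\qquad T\geqslant M/L\geqslant100\Delta.\tag{1}$$
The field $\mathbb F=\mathbb F_{p^R}$ contains $\mathbb F_{p^r}$ and $\mathbb F_{p^{r+1}}$. Its size is polynomial in $n$, so all the choices below can be made by enumeration.

Choose a set $\Gamma\subseteq\mathbb F_{p^r}$ of $N$ elements, indexed by the pairs $(u,s)$ with $1\leqslant u\leqslant k$ and $0\leqslant s<L$. To the element $\alpha$ with index $(u,s)$ assign the rational number $\rho_\alpha=s/p^u$. Each $K\rho_\alpha$ is an integer, so we may define
$$\Phi(z)=\prod_{\alpha\in\Gamma}(z-\alpha)^{K\rho_\alpha}.$$
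Label the rows by distinct $a_1,\dots,a_n\in\mathbb F_{p^r}\setminus\Gamma$ and the columns by distinct non-zero $b_1,\dots,b_n\in\mathbb F_{p^{r+1}}$. As $K$ is a power of $p$, there are unique non-zero $w_i,\beta_j\in\mathbb F$ with $w_i^K=\Phi(a_i)$ and $\beta_j^K=b_j$. The cell $(i,j)$ is represented by the point
$$P_{ij}=(a_i,\,w_i\beta_j)$$
of the $(z,Y)$-plane.

For $t\geqslant0$, with $\{\cdot\}$ denoting the fractional part, let
$$e_t=Y^t\prod_{\alpha\in\Gamma}(z-\alpha)^{-\lfloor t\rho_\alpha\rfloor},\qquad\delta_t=\sum_{\alpha\in\Gamma}\{t\rho_\alpha\}<N.$$
For positive integers $T',N'$, let $\mathcal R(T',N')\subseteq\overline{\mathbb F}(z)[Y]$ be the $\overline{\mathbb F}$-space with the basis
$$z^se_t,\qquad 0\leqslant t<T',\quad0\leqslant s\leqslant N'-\delta_t.$$
Its elements can be evaluated at every $P_{ij}$. The ratio $e_te_{t'}/e_{t+t'}$ is a polynomial in $\mathbb F[z]$ of degree $\delta_t+\delta_{t'}-\delta_{t+t'}$. Hence
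$$\mathcal R(T',N')\cdot\mathcal R(T'',N'')\subseteq\mathcal R(T'+T'',N'+N'').\tag{2}$$
Let $E_{ij}$ be the row vector over $\mathbb F$ that lists the values at $P_{ij}$ of the basis of $\mathcal R(3T,3N)$. Call a set of cells *admissible* if it has fewer than $TL/20$ cells, at most $T$ of them in any row or column.

**Lemma 3.1** *(Main lemma). If $S$ is admissible, then the vectors $E_{ij}$, $(i,j)\in S$, are linearly independent.*

By (1), the support of an input to Problem 3 remains admissible when we add one cell to it, or the support of another input.

We now define the queries. Apply Lemma 2.1 with $\ell=6N+1$, so that $\ell'=\mathcal O(L)$. For $0\leqslant g<K$ and $\sigma,\tau\in[\ell']$, query the rectangle $A_{g,\sigma}\times B_{g,\tau}$, where
$$A_{g,\sigma}=\{i:\varphi(e_g(a_i,w_i),a_i)_\sigma=1\},\qquad B_{g,\tau}=\{j:\varphi(\beta_j^g,b_j)_\tau=1\}.$$
By (1), the number of queries is
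$$K\ell'^2=\mathcal O(TL)=\mathcal O(m+\Delta n^\varepsilon).$$
Let $Q$ be the binary incidence matrix of queries against cells, so that the vector of answers is $Qx$.

**Lemma 3.2.** (i) *The columns of $Q$ indexed by an admissible set are linearly independent over $\mathbb F_p$.*

(ii) *If $x\in\mathbb F_p^{n\times n}$ has at most $m$ non-zero entries, at most $\Delta$ in any row or column, then $x$ can be computed from $Qx$ in deterministic polynomial time.*

**Proof.** For $x\in\mathbb F_p^{n\times n}$, write $\Lambda(F)=\sum_{i,j}x_{ij}F(P_{ij})$. Since $e_{g+Ku}=e_g\cdot(Y^K/\Phi)^u$, and $Y^K/\Phi$ takes the value $b_j$ at $P_{ij}$,
$$\Lambda(z^se_{g+Ku})=\sum_{i,j}x_{ij}\,\big(e_g(a_i,w_i)\,a_i^s\big)\big(\beta_j^g\,b_j^u\big).\tag{3}$$
The answers with a given $g$ form the matrix
$$X_g=\sum_{i,j}x_{ij}\,\varphi(e_g(a_i,w_i),a_i)\,\varphi(\beta_j^g,b_j)^{\mathsf T}.$$
By Lemma 2.1, the entries of $DX_gD^{\mathsf T}$ are the values (3) for $0\leqslant s,u\leqslant6N$. Thus $Qx$ determines $\Lambda$ linearly on $\mathcal R(6T,6N)$. In particular it determines $\sum x_{ij}E_{ij}$, and (i) follows from Lemma 3.1.

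For (ii) we use the classical error-locating method (see, e.g., [15]). Let $S$ be the support of $x$, and let $E_S$ be the matrix with rows $E_{ij}$, $(i,j)\in S$. The entries of
$$W=E_S^{\mathsf T}\,\mathrm{diag}(x_{ij})_{(i,j)\in S}\,E_S$$
are the values $\Lambda(FF')$ for basis elements $F,F'$ of $\mathcal R(3T,3N)$. By (2), we can compute them. By Lemma 3.1, $E_S^{\mathsf T}\mathrm{diag}(x_{ij})$ has full column rank, so $W$ and $E_S$ have the same row space. Applying Lemma 3.1 to $S\cup\{(i,j)\}$ shows that $E_{ij}$ lies in this space if and only if $(i,j)\in S$. We find $S$ by testing all $n^2$ cells. By (i), we then find $x$ by solving a linear system. □

**Proof of Theorem 1.3.** By Lemma 3.2(i), the columns of $Q$ indexed by an admissible set have a maximal minor that is not divisible by $p$. They are therefore independent over $\mathbb R$. The difference of two inputs has admissible support, so distinct real inputs have distinct answers.

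Suppose that $x$ is rational with support $S$, and let $y=Qx$. We use $p$-adic lifting in the manner of Dixon [10]. If $y=0$, then $x=0$. Otherwise, after multiplying $x$ and $y$ by a common denominator of the answers, we may assume that $y$ is integral. Cramer's rule, applied to the minor above, writes each entry of $x$ as a fraction with denominator prime to $p$ and numerator at most $m!\,\|y\|_\infty$ in absolute value. So every non-zero entry has $p$-adic valuation between $0$ and $J=\lfloor\log_p(m!\,\|y\|_\infty)\rfloor$.

> **Algorithm**
>
> 1. Set $y_0\leftarrow y$ and $S'\leftarrow\emptyset$.
> 2. For $h=0,\dots,J$:
>    - apply Lemma 3.2(ii) to $y_h\bmod p$, and write the result as $\xi_h\in\{0,\dots,p-1\}^{n\times n}$;
>    - add the support of $\xi_h$ to $S'$, and set $y_{h+1}\leftarrow(y_h-Q\xi_h)/p$.
> 3. Return the solution of $Qx=y$ that is supported on $S'$.

Put $x_0=x$ and $x_{h+1}=(x_h-\xi_h)/p$. By induction, $x_h$ has denominators prime to $p$, is supported in $S$ and satisfies $Qx_h=y_h$, and consequently $\xi_h\equiv x_h\pmod p$. Thus the $\xi_h$ are the $p$-adic digits of $x$, and $S'=S$ at the end. Step 3 then returns $x$. Both $J$ and the bit lengths of the $y_h$ are polynomially bounded. □

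It remains to prove Lemma 3.1. The guiding idea comes from the theory of algebraic surfaces, where dependent sets of points lie on curves of low degree [1]. We use no result of that theory. Our tool is a height of the kind used in Diophantine geometry [3], twisted by the numbers $\rho_\alpha$.

Put $\rho_c=0$ for $c\in\overline{\mathbb F}\setminus\Gamma$, and $\rho_\infty=-\sum_{\alpha\in\Gamma}\rho_\alpha$. For a non-zero $F=\sum_tf_t(z)Y^t\in\overline{\mathbb F}(z)[Y]$ and $c\in\overline{\mathbb F}\cup\{\infty\}$, define
$$v_c(F)=\min_t\,(\mathrm{ord}_cf_t+t\rho_c),\qquad \mathrm{ht}(F)=-\sum_cv_c(F).$$
Here $\mathrm{ord}_\infty f=-\deg f$, and only finitely many terms of the sum are non-zero. We use three elementary facts.

- We have $v_c(FF')=v_c(F)+v_c(F')$. This is Gauss's lemma: if $t$ and $t'$ are the least indices attaining the two minima, then the coefficient of $Y^{t+t'}$ in $FF'$ has a unique summand of least order.
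- For non-zero $f\in\overline{\mathbb F}(z)$, we have $\sum_c(\mathrm{ord}_cf+t\rho_c)=0$. So multiplication by $f(z)Y^t$ does not change the height.
- A non-zero $F$ lies in $\mathcal R(T',N')$ if and only if $\deg_YF<T'$, $v_c(F)\geqslant0$ for all finite $c$, and $v_\infty(F)\geqslant-N'$. Indeed, the conditions at finite $c$ say that $F=\sum\phi_te_t$ with polynomials $\phi_t(z)$, and $v_\infty(\phi_te_t)=-\deg\phi_t-\delta_t$.

The numbers $\rho_\alpha$ were chosen to produce the following gap.

**Lemma 3.3.** *If $H\neq0$ and $\mathrm{ht}(H)<L/10$, then*
$$H=f(z)\,Y^{t_0}\,H_0\big(z,\,Y^K/\Phi(z)\big),$$
*where $f\in\overline{\mathbb F}(z)$, $t_0\geqslant0$, and $H_0\in\overline{\mathbb F}[z,y]$ has no non-constant factor in $\overline{\mathbb F}[z]$ and satisfies $\deg_zH_0<L/10$.*

**Proof.** Suppose that $H$ has non-zero terms $f_tY^t$ and $f_{t'}Y^{t'}$ with $K\nmid t-t'$. Let $\eta_c=\mathrm{ord}_cf_t+t\rho_c$ and $\eta'_c=\mathrm{ord}_cf_{t'}+t'\rho_c$. Both families sum to zero. Writing $\|\cdot\|$ for the distance to the nearest integer, we get
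$$\mathrm{ht}(H)\geqslant-\sum_c\min(\eta_c,\eta_c')=\frac12\sum_c|\eta_c-\eta'_c|\geqslant\frac12\sum_{\alpha\in\Gamma}\|(t-t')\rho_\alpha\|.$$
Write $t-t'=p^{u-1}q$ with $1\leqslant u\leqslant k$ and $p\nmid q$. The elements of $\Gamma$ with first index $u$ contribute
$$\sum_{s=0}^{L-1}\Big\|\frac{qs}p\Big\|=\frac Lp\cdot\frac{p^2-1}{4p}\geqslant\frac L5$$
to the last sum. This contradicts $\mathrm{ht}(H)<L/10$.

Hence all exponents of $Y$ in $H$ are congruent modulo $K$. Clearing denominators and removing the common factor of the coefficients gives the stated form. Since $v_c(Y^K/\Phi)=0$ for every $c$, the value of $v_c$ on $H_0(z,Y^K/\Phi)$ is $0$ at finite $c$ and $-\deg_zH_0$ at $\infty$. Therefore $\deg_zH_0=\mathrm{ht}(H)<L/10$. □

Next we show that a polynomial of large degree or large height has few multiples.

**Lemma 3.4.** *Let $H\neq0$ with $\deg_YH<T$. Consider the subspace of $\mathcal R(T,2N)$ consisting of the elements divisible by $H$ in $\overline{\mathbb F}(z)[Y]$.*

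(i) *Its codimension is at least $N\deg_YH$.*

(ii) *If $\mathrm{ht}(H)\geqslant L/10$, its codimension is at least $TL/20$.*

**Proof.** For each $t<T$, the space $\mathcal R(T,2N)$ has more than $2N-\delta_t>N$ basis elements $z^se_t$. No non-zero combination of those with $t<\deg_YH$ is divisible by $H$. This proves (i).

For (ii), suppose that $H\cdot\sum_tq_tY^t\in\mathcal R(T,2N)$. Then $q_t=0$ for $t\geqslant T$. By Gauss's lemma and the integrality of orders,
$$\mathrm{ord}_cq_t\geqslant-\lfloor v_c(H)+t\rho_c\rfloor\quad(c\neq\infty),\qquad\mathrm{ord}_\infty q_t\geqslant-\lfloor2N+v_\infty(H)+t\rho_\infty\rfloor.$$
The integer parts here add up to at most $2N-\mathrm{ht}(H)-\delta'_t$, where
$$\delta_t'=\sum_{\alpha\in\Gamma}\{v_\alpha(H)+t\rho_\alpha\}<N.$$
For integers $n_c$, almost all zero, the rational functions with $\mathrm{ord}_c\geqslant-n_c$ for all $c$ form a space of dimension $\max(0,1+\sum_c n_c)$. So $q_t$ is confined to a space of dimension at most $2N-L/10-\delta_t'+1$, this number being positive. The codimension is therefore at least
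$$\sum_{t<T}\Big(\frac L{10}-1+\delta_t'-\delta_t\Big).$$
Fix $\alpha\in\Gamma$, and let $q$ be the reduced denominator of $\rho_\alpha$. It divides $T$. As $t$ runs from $0$ to $T-1$, $\{t\rho_\alpha\}$ takes the values $j/q$, $0\leqslant j<q$, equally often. Likewise $\{v_\alpha(H)+t\rho_\alpha\}$ takes the values $(j+\{qv_\alpha(H)\})/q$ equally often. Hence $\sum_t\delta'_t\geqslant\sum_t\delta_t$, and the codimension is at least $T(L/10-1)\geqslant TL/20$. □

A common zero of several polynomials in two variables need not be a zero of their greatest common divisor. The next lemma shows that it is one when it takes part in a linear dependence.

**Lemma 3.5.** *Let $S$ be a set of cells with at most $T$ cells in each row. Suppose that $\sum_{(i,j)\in S}x_{ij}E_{ij}=0$, where all $x_{ij}\in\overline{\mathbb F}$ are non-zero. Suppose also that*
$$\mathcal I=\{F\in\mathcal R(T,2N):F(P_{ij})=0\text{ for all }(i,j)\in S\}$$
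*is not zero. Let $H$ be a greatest common divisor of $\mathcal I$ in $\overline{\mathbb F}(z)[Y]$ whose coefficients have no pole at any $a_i$. Then $H(P_{ij})=0$ for all $(i,j)\in S$.*

**Proof.** The $e_t$ form a basis of $\overline{\mathbb F}(z)[Y]$ over $\overline{\mathbb F}(z)$. Define an $\overline{\mathbb F}(z)$-linear map $\lambda:\overline{\mathbb F}(z)[Y]\to\overline{\mathbb F}(z)$ by
$$\lambda(e_t)=\sum_{(i,j)\in S}\frac{x_{ij}\,e_t(P_{ij})}{z-a_i}.$$
We claim that
$$\lambda(F)=\sum_{(i,j)\in S}\frac{x_{ij}\,F(P_{ij})}{z-a_i}\qquad\text{for all }F\in\mathcal R(3T,3N).\tag{4}$$
For a basis element $F=z^se_t$, the left side minus the right side is
$$\sum_{(i,j)\in S}x_{ij}\,e_t(P_{ij})\,\frac{z^s-a_i^s}{z-a_i}=\sum_{s'<s}z^{s-1-s'}\sum_{(i,j)\in S}x_{ij}\,(z^{s'}e_t)(P_{ij}).$$
Each inner sum is a coordinate of $\sum x_{ij}E_{ij}=0$. This proves (4).

Let $F\in\mathcal I$ and $0\leqslant u<2T$. Since $e_u\in\mathcal R(2T,N)$, the product $Fe_u$ lies in $\mathcal R(3T,3N)$. It vanishes at the points of $S$, so $\lambda(Fe_u)=0$ by (4). By linearity,
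$$\lambda(FU)=0\qquad\text{for all }F\in\mathcal I\text{ and }U\in\overline{\mathbb F}(z)[Y]\text{ with }\deg_YU<2T.\tag{5}$$

Let $F_1,\dots,F_q$ be a basis of $\mathcal I$, and let $0\leqslant u<T$. As $\overline{\mathbb F}(z)[Y]$ is a principal ideal domain, we can write $HY^u=\sum_lF_lU_l$. After reducing $U_2,\dots,U_q$ modulo $F_1$ and adjusting $U_1$, we have $\deg_YU_l<T$ for $l\geqslant2$. Since $\deg_Y(HY^u)<2T$, it follows that $\deg_YU_1<2T$. So (5) gives $\lambda(HY^u)=0$.

The coefficients of $HY^u$ in the basis $(e_t)$ have no pole at $a_i$, because $a_i\notin\Gamma$. Taking the residue of $\lambda(HY^u)$ at $z=a_i$, we obtain
$$\sum_{j:\,(i,j)\in S}x_{ij}\,H(P_{ij})\,(w_i\beta_j)^u=0\qquad(0\leqslant u<T).$$
For fixed $i$, this is a Vandermonde system with at most $T$ distinct nodes $w_i\beta_j$. Hence every $x_{ij}H(P_{ij})$ is zero. □

**Proof of Lemma 3.1.** Suppose that there is a linear dependence. Replacing $S$ by its support, we may assume that $S$ is non-empty and that all coefficients are non-zero. Define $\mathcal I$ as in Lemma 3.5. Its codimension in $\mathcal R(T,2N)$ is at most $|S|<TL/20$, while $\dim\mathcal R(T,2N)>TN$. So $\mathcal I\neq0$. Let $H$ be its greatest common divisor in $\overline{\mathbb F}(z)[Y]$. All elements of $\mathcal I$ are multiples of $H$, so Lemma 3.4 gives
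$$N\deg_YH\leqslant|S|\qquad\text{and}\qquad\mathrm{ht}(H)<L/10.$$
By Lemma 3.3, after dividing by a unit we may take $H=Y^{t_0}H_0(z,Y^K/\Phi)$. Let $d=\deg_yH_0$. Then $\deg_YH\geqslant Kd$, and so
$$|S|\geqslant NKd=kTd.\tag{6}$$

The coefficients of $H$ have no pole at any $a_i$, and $H(P_{ij})=(w_i\beta_j)^{t_0}H_0(a_i,b_j)$. By Lemma 3.5, $H_0(a_i,b_j)=0$ for all $(i,j)\in S$. Let $C$ be an irreducible factor of $H_0$, of bidegree $(d_1,d_2)$. By Lemma 3.3, $d_2\geqslant1$ and $d_1<L/10$. We count the cells of $S$ with $C(a_i,b_j)=0$.

*Case 1.* $d_1=0$. Then $C$ is linear in $y$, so these cells lie in one column. There are at most $T=Td_2$ of them.

*Case 2.* $d_1\geqslant1$. By Lemma 2.2, there are at most $(p+1)d_1d_2\leqslant KLd_2=Td_2$ of them.

Summing over the irreducible factors gives $|S|\leqslant Td$. As $S$ is non-empty, $d\geqslant1$. This contradicts (6), because $k\geqslant2$. □

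## 4. Finding graphs

We now deduce Theorems 1.1 and 1.2. The two sides of a rectangle may overlap, whereas the two sets in a cross-additive query may not. We therefore recover the Laplacian of the graph instead of its adjacency matrix.

**Lemma 4.1.** *Let $x$ be the Laplacian of a weighted graph $G$, so that $x_{ij}=-w_G(ij)$ for $i\neq j$ and $x_{ii}=\sum_{j\neq i}w_G(ij)$. For all $A,B\subseteq[n]$,*
$$\sum_{i\in A,\,j\in B}x_{ij}=\mu_{A\cap B,\;[n]\setminus(A\cup B)}(G)-\mu_{A\setminus B,\;B\setminus A}(G).$$

**Proof.** An edge $ij$ contributes $w_G(ij)\,(1_A(i)-1_A(j))(1_B(i)-1_B(j))$ to the left side. The product of the two differences is $1$ if one end is in $A\cap B$ and the other is outside $A\cup B$. It is $-1$ if one end is in $A\setminus B$ and the other is in $B\setminus A$. Otherwise it is $0$. □

**Proof of Theorems 1.1 and 1.2.** The Laplacian of an input to Problem 2 has at most $4m$ non-zero entries, and at most $\Delta+1$ in any row or column. It determines the graph and its weights. Apply Theorem 1.3, and replace each rectangle query by the two cross-additive queries of Lemma 4.1. This proves Theorem 1.2. Theorem 1.1 is the case $\Delta=n-1$. □

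The matching lower bounds are standard. Fix a graph with $m$ edges that obeys the degree bound, and answer every query of a deterministic algorithm with $0$. If fewer than $m$ queries are asked, then some non-zero weighting of these edges is consistent with all the answers, and so is the empty graph. Hence weighted graphs require $m$ queries. For unweighted graphs, a query has at most $m+1$ possible answers. So at least $\log\binom{n(n-1)/2}{m}/\log(m+1)$ queries are required, which is $\Omega(m)$ for $m\leqslant n^{2-\varepsilon}$.

## 5. Finding Fourier coefficients

We prove Corollary 1.4 with the identities of [9, Section 6]. Write a 2-bounded function as $f=\widehat f(\emptyset)+f_1+f_2$, where
$$f_1(\xi)=\sum_i\widehat f(\{i\})(-1)^{\xi_i},\qquad f_2(\xi)=\sum_{i<j}\widehat f(\{i,j\})(-1)^{\xi_i+\xi_j}.$$
Let $G_f$ be the graph whose edge weights are the coefficients of $f_2$. For disjoint $A,B\subseteq[n]$,
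$$4\,\mu_{A,B}(G_f)=f(0)-f(1_A)-f(1_B)+f(1_{A\cup B}).$$
By Theorem 1.2, $f_2$ is therefore determined by the values of $f$ at $\mathcal O(m+\Delta n^\varepsilon)$ fixed points. Next, for any $A\subseteq[n]$,
$$2\sum_{i\in A}\widehat f(\{i\})=(f-f_2)(0)-(f-f_2)(1_A).$$
By Theorem 1.3 for the diagonal matrix with entries $\widehat f(\{i\})$, the values of $f$ at $\mathcal O(m+n^\varepsilon)$ further fixed points determine $f_1$. The function $f_2$ is needed only to decode these values, so all evaluations can be made in one round. Finally, $\widehat f(\emptyset)=f(0)-f_1(0)-f_2(0)$. Taking $\Delta=n$ gives the general bound. □

## 6. Concluding remarks

For $m\geqslant n^{1+\varepsilon}$, the optimal number of queries for finding a weighted graph can be attained without randomness, adaptivity or exhaustive search. The same holds for $m\geqslant n^\varepsilon$ when no degree exceeds $m^{1-\varepsilon}$. We have not optimized the dependence on $\varepsilon$. The decoder needs exact answers, and for irrational weights we prove only that the answers determine the graph.

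The dependence on $\Delta$ is a real limitation of this construction. The vectors of Lemma 2.1 have density below $1/p$, so each row of the matrix meets at most a $1/p$ fraction of the rectangles. A row that holds a constant fraction of the non-zero entries receives too few equations. An explicit algorithm with $\mathcal O(m)$ queries for all graphs with $n^\varepsilon\leqslant m\leqslant n$ edges will need another idea.

It also remains open to match the bounds of [9] explicitly when $m=n^{o(1)}$, and for unweighted graphs throughout the range $m=n^{2-o(1)}$. Finally, a version of Lemma 3.1 in higher dimension could give explicit optimal queries for hypergraphs of bounded rank.
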